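# Fast Parallel Integer Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an integer program with a fixed number of variables, $m$ constraints and coefficients of at most $s$ bits can be solved in expected time $O(s\log\log s/\log^2 s)$ on a randomized concurrent-write PRAM with polynomially many processors. For the extended greatest common divisor (GCD), $O(s)$ processors suffice. This improves the $O(s/\log s)$ bound that Chor and Goldreich obtained deterministically in 1990. We also show that integer programming in every fixed dimension $d\ge2$ is equivalent to the Euclidean algorithm under NC Turing reductions.

## 1 Introduction

Integer programs with a fixed number of variables can be solved in polynomial time [18], and they contain the GCD as a special case. Eisenbrand and Rote [10] asked whether the special case already accounts for the whole difficulty. For two variables and a fixed number of constraints, they matched the sequential bounds then known for the GCD.

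This paper makes the same comparison for parallel computation, where both sides are less well understood. The GCD is not known to be in NC or to be P-complete [13]. With polynomially many processors, its parallel time has stood at $O(s/\log s)$ since the work of Chor and Goldreich [4]. That is the rate of exhaustive search, since a polynomial number of processors can try all values of the next $O(\log s)$ bits.

We improve this rate by a factor of $\log s/\log\log s$. The improvement holds for the GCD (Theorem 1), and also for lattice basis reduction (Theorem 2) and integer programming (Theorem 4) in every fixed dimension. Moreover, integer programming in any fixed dimension $d\ge2$ is in NC if and only if the Euclidean algorithm is (Theorem 3).

The fast algorithms use random bits, but their answers are always correct. We do not derandomize them, and we do not decide membership in NC. The hidden constants are large.

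**Previous work.** The following table lists bounds for numbers of $s$ bits. Here $\varepsilon>0$ is any constant.

| Method | Problem | Time | Processors |
|---|---|---|---|
| Brent and Kung [3] | GCD | $O(s)$ | $O(s)$ |
| Kannan, Miller and Rudolph [16] | GCD | $O(s\log\log s/\log s)$ | $O(s^{2+\varepsilon})$ |
| Chor and Goldreich [4] | GCD | $O(s/\log s)$ | $O(s^{1+\varepsilon})$ |
| Adleman and Kompella [1] (randomized) | GCD | $O(\log^2 s)$ | $\exp(O(\sqrt{s\log s}))$ |
| Sorenson [24] (randomized, no concurrent access) | GCD | $O(s\log\log s/\log s)$ | $O(s^{6+\varepsilon})$ |
| Theorem 1 (randomized) | extended GCD | $O(s\log\log s/\log^2 s)$ | $O(s)$ |
| Theorem 4 (randomized) | integer programming, fixed dimension | $O(s\log\log s/\log^2 s)$ | $(m+s)^{O(1)}$ |

Deng [5] gave an NC reduction from the Euclidean algorithm to integer programming in two variables. Shallcross, Pan and Lin-Kriz [23] proved the converse. Theorem 3 extends their equivalence to all fixed dimensions.

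**Outline of the method.** A number is *smooth* if all its prime factors are small. The use of smooth numbers for the parallel GCD is due to Adleman and Kompella [1]. Sorenson [24] removes about $\log^2 s/\log\log s$ bits per round, by choosing among many remainders one with a large smooth divisor. There are two obstacles to using this idea for our purpose.

First, such a round needs arithmetic on long numbers. A single multiplication of $s$-bit numbers takes time $\Omega(\log s/\log\log s)$ with polynomially many processors [2], which cancels the gain. Second, dividing by a smooth number does not help to reduce a lattice basis, because a basis vector has no proper divisor in the lattice.

We deal with both obstacles by embedding the lattice in a finer one, whose index is a very large random smooth number. We then descend towards the given lattice. Each round picks a vector that satisfies the congruences for many primes at once, and removes these primes from the index. A round only needs residues modulo small primes and a few numbers of polylogarithmic length, so it takes constant time. As in Lehmer's method [17], the long numbers are updated only after many rounds. This is the core of the paper and is presented in Section 3.

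Section 4 passes to higher dimension and to optimization. It adapts three known ideas to the parallel setting: basis reduction by repeated planar reduction [11], the sliding objective function of [10], and the two-layer simplices of Eisenbrand [9].

**Complexity model.** We use the PRAM with concurrent reads and writes (CRCW), where the lowest numbered processor wins a write conflict. Words have length logarithmic in the input length. Arithmetic on words and drawing a random word take unit time. Longer integers are stored in binary and all work on them is counted. The dimension $d$ is fixed, and constants may depend on it.

## 2 Preliminaries

Logarithms are binary and $\|\cdot\|$ is the Euclidean norm. The *size* of a rational vector or matrix is the largest binary length of a numerator or denominator in it. We assume that $s$ exceeds a suitable constant.

**Problem 1 (IP).** Given $A\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^d$ of size at most $s$, find an optimal solution of $\max\{c^{\mathrm T}x \mid Ax\le b,\ x\in\mathbb Z^d\}$, or report that the program is infeasible or unbounded.

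**Problem 2 (EUCLID).** Given a rational number, list the convergents of its continued fraction.

The convergents, the quotients and the remainders of the Euclidean algorithm can be computed from one another in NC.

### 2.1 Parallel Arithmetic

We use two groups of known facts.

*Long arithmetic.* Integers of size $n$ can be added, compared, multiplied and divided with remainder in time $O(\log^3 n)$ with $O(n)$ processors, by [21] and Newton iteration. With $n^{O(1)}$ processors, the same time suffices for the product of $n$ such integers, and for Chinese remaindering with $n$ coprime moduli of magnitude $n^{O(1)}$.

*Short arithmetic.* With $y^{O(1)}$ processors, the following tasks take constant time.

1. Adding, comparing, multiplying and dividing integers of size $(\log y)^{O(1)}$, and multiplying $(\log y)^{O(1)}$ of them together [14, Sect. 5].
2. Deciding whether a bit string of length $y^{O(1)}$ has at least $k$ ones, where $k\le\log y$ [6, 12]. Applied to all prefixes and all thresholds up to $k$, this also locates the first $k$ ones.

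These results are stated for first-order formulas or constant-depth circuits. See [15] for the translation to the PRAM.

### 2.2 Convergents and Lattices

If $h/q$ is a convergent of $\alpha$ and the next convergent has denominator $q^+$, then $|q\alpha-h|\le 1/q^+$. If there is no next convergent, then $q\alpha=h$. The pair $(q,h)$ and the pair of the preceding convergent form a basis of $\mathbb Z^2$. For the first convergent we take $(0,1)$ as the preceding pair.

Let $u,v$ be linearly independent vectors. Write $v=\alpha u+v^*$ with $v^*$ orthogonal to $u$. The *drop* of the pair $(u,v)$ is
$$\ell=\log\frac{\|u\|}{\|v^*\|}=\log\frac{\|u\|^2}{\Delta},$$
where $\Delta$ is the determinant of the lattice generated by $u$ and $v$. Thus a change of basis that shortens the first vector by a factor $2^x$ lowers the drop by $2x$.

A *planar reduction* replaces a pair of drop greater than $1/2$ by a basis of the same lattice with drop at most $1/2$. A *division step* replaces $(u,v)$ by $(v-nu,\,u)$, where $n$ is an integer nearest to $\alpha$. If $\ell>1/2$, then $\|v-nu\|^2\le\frac34\|u\|^2$. Hence $O(\ell)$ division steps achieve a planar reduction.

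A basis $b_1,\dots,b_d$ of a lattice in $\mathbb R^d$ is *reduced* if
$$\|b_1\|\cdots\|b_d\|\le\gamma\,|\det(b_1,\dots,b_d)|,\qquad \gamma=2^{d^2}.$$

### 2.3 Three Estimates

Let $e(x)=\exp(2\pi\mathrm i x)$. We write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to the nearest integer.

Suppose that balls are thrown independently, each into at most one bin, with arbitrary distributions. The loads of the bins are negatively associated [7]. In particular,
$$\Pr[\text{every bin has fewer than }k\text{ balls}]\le\prod_c\Pr[\text{bin }c\text{ has fewer than }k\text{ balls}].\tag{1}$$

Let $X$ be a uniformly chosen term of a finite real sequence, let $I\subseteq[0,1)$ be an interval, and let $H\ge1$. The Erdős–Turán inequality [20, Ch. 1] states that
$$\bigl|\Pr[\{X\}\in I]-|I|\bigr|=O\Bigl(\frac1H+\sum_{1\le j\le H}\frac{|\mathbb E\,e(jX)|}{j}\Bigr).\tag{2}$$

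Finally, let $D\ge2$ be the denominator of a convergent of $\alpha$. Then for $T,V\ge1$ one has [20, Ch. 3]
$$\sum_{|n|\le V}\min\bigl(T,\langle n\alpha\rangle^{-1}\bigr)=O\bigl((V/D+1)(T+D\log D)\bigr).\tag{3}$$

## 3 The Loose Approximation (LA) Problem

In this section $y$ is a sufficiently large power of two, and
$$\nu=\log y,\qquad L=\nu^3,\qquad W=\nu^5,\qquad k=\Bigl\lfloor\frac{\nu}{12\log\nu}\Bigr\rfloor,\qquad G=(k-2)L\nu .$$
Thus $G=\Theta(\nu^5/\log\nu)$. We ask for an approximation that gains $G$ bits, but we allow its denominator to be far larger than that of a convergent.

**Problem 3 (LA).** Given $\alpha\in[0,1)$ with $2y^4$ binary digits, find a basis $(q,h),(q',h')$ of $\mathbb Z^2$, of size $y^{O(1)}$, such that
$$|q|\le 2^{y^4}\qquad\text{and}\qquad|q\alpha-h|\le2^{-G}.$$

We call $\alpha$ *regular* if it has a convergent whose denominator lies in $[2^{y^2},2^{y^3}]$. Our goal is the following statement.

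**Proposition 1.** *There is a randomized procedure that runs in time $O(\nu^3)$ with $y^{O(1)}$ processors and either solves LA or reports failure. If $\alpha$ is regular, it fails with probability at most $y^{-2}$.*

### 3.1 The Descent

Let $N_0$ be the product of the primes in $(y,2y]$. It divides $\binom{2y}{y}$, so $N_0\le4^y$. By the prime number theorem we can split these primes into sets $P_1,\dots,P_L$ with at least $y/\nu^4$ elements each.

The input of the descent is an integer $a$ and a number $\theta\in[0,1)$ with $W$ binary digits. For $z=(z_1,z_2)\in\mathbb Z^2$ put
$$\kappa(z)=az_2-z_1,\qquad\lambda(z)=z_1+\theta z_2 .$$
For a positive integer $n$ let
$$\Lambda_n=\{z\in\mathbb Z^2\mid n\text{ divides }\kappa(z)\}.$$
Since $\kappa$ maps $\mathbb Z^2$ onto $\mathbb Z$, this lattice has index $n$. We look for a large divisor $R$ of $N_0$ and a basis of $\Lambda_R$ on which $\lambda$ is small.

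Start with $f=(1,0)$, $g=(0,1)$ and $R=1$. Round $j$, for $j=1,\dots,L$, consists of three steps.

1. Find the least $c\in\{1,\dots,y\}$ such that at least $k$ primes of $P_j$ divide $\kappa(g+cf)$. If there is none, the descent fails.
2. Let $r$ be the product of the $k$ smallest such primes.
3. Replace $f,g,R$ by
$$f'=g+cf,\qquad g'=rf-\Bigl\lfloor\frac{r\lambda(f)}{\lambda(f')}\Bigr\rfloor f',\qquad R'=rR .$$

**Lemma 1.** *After $j$ successful rounds, the following statements hold.*

*(i) The vectors $f,g$ form a basis of $\Lambda_R$, and $R\ge y^{kj}$ divides $N_0$.*

*(ii) One has $0\le\lambda(g)<\lambda(f)\le(y+1)^j$.*

*(iii) The entries of $f$ and $g$ have absolute value at most $(2y)^{(k+1)j}\le2^W$.*

*Given the residues of $a$ modulo the primes dividing $N_0$, each round takes constant time with $y^{O(1)}$ processors.*

*Proof.* The statements hold for $j=0$. Consider one further round.

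The numbers $R$ and $r$ are coprime and both divide $\kappa(f')$. Hence $f'\in\Lambda_{rR}$. Also $rf\in\Lambda_{rR}$, and so $g'\in\Lambda_{rR}$. Since $|\det(f',g')|=|\det(g,rf)|=rR$, the two vectors form a basis. As $r\ge y^k$, this proves (i).

We have $\lambda(f)\le\lambda(f')\le(y+1)\lambda(f)$, and $\lambda(g')$ is the remainder of $r\lambda(f)$ modulo $\lambda(f')$. This proves (ii). It also shows that the quotient in step 3 lies between $0$ and $r$. The largest entry therefore grows by a factor of at most $r(y+2)\le(2y)^{k+1}$, which proves (iii).

All pairs $(c,p)$ with $p\in P_j$ are tested in parallel. A test involves only $f$, $g$, $c$, $p$ and $a\bmod p$. All numbers in the round have size $O(W)$, so short arithmetic applies. The least $c$ is selected by one concurrent write. □

The descent depends on $a$ only through $a\bmod N_0$. We call a residue modulo $N_0$ *bad* if the descent fails on it for at least one value of $\theta$.

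**Lemma 2.** *The fraction of bad residues is at most $\exp(-\sqrt y/3)$.*

*Proof.* Fix $\theta$ and let $a$ be uniform modulo $N_0$. Condition on the residues modulo the primes in $P_1,\dots,P_{j-1}$, and suppose that round $j$ is reached. This fixes $f$ and $g$. The residues modulo the primes of $P_j$ are still independent and uniform.

We regard each $p\in P_j$ as a ball, which falls into bin $c$ if $p$ divides $\kappa(g+cf)$. No ball falls into two bins. Otherwise, since $p>y$, it would divide both $\kappa(f)$ and $\kappa(g)$. This is impossible because $\kappa(\Lambda_R)=R\mathbb Z$ and $p$ does not divide $R$.

The second coordinate of $g+cf$ vanishes for at most one $c$. Consider any other $c$. That coordinate has absolute value at most $2^W$, so it has at most $W$ prime divisors. Each of the other primes $p\in P_j$ falls into bin $c$ with probability $1/p\ge1/(2y)$.

There are at least $y/(2\nu^4)$ such primes. From them we form $k$ disjoint batches of at least $y/\nu^5$ primes each. A given batch puts a ball into bin $c$ with probability at least
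$$1-\exp\bigl(-1/(2\nu^5)\bigr)\ge\nu^{-6}.$$
The batches are independent. Hence bin $c$ receives at least $k$ balls with probability at least $\nu^{-6k}\ge y^{-1/2}$.

By (1), round $j$ fails with probability at most $(1-y^{-1/2})^{y-1}\le\exp(-\sqrt y/2)$. Summing over the $L$ rounds and the $2^W$ values of $\theta$ proves the lemma. □

### 3.2 Making the Residues Random

We shall apply the descent to $a=\lfloor tN_0\alpha\rfloor$, where $t$ is a random multiplier. Later we have to invert numbers modulo $t$, so $t$ must be smooth. We take it to be a product of two independent smooth numbers and use Vinogradov's bilinear method.

Fix disjoint sets $S_1,\dots,S_{y^3}$, each consisting of $y^{36}$ primes from $(2y,y^{40}]$. For $1\le i\le y^3$ let $\mathcal T_i$ be the set of products $p_1\cdots p_i$ with $p_1\in S_1,\dots,p_i\in S_i$.

**Lemma 3.** *If $\alpha$ is regular, then there is an $i\le y^3$ with the following property. For $t_1,t_2$ independent and uniform in $\mathcal T_i$, the number $\lfloor t_1t_2N_0\alpha\rfloor$ lies in any given residue class modulo $N_0$ with probability at most $2/N_0$.*

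*Proof.* Let $D\in[2^{y^2},2^{y^3}]$ be the denominator of a convergent. Choose the least $i$ with $T:=y^{40i}\ge D$. Then $i\le y^3$ and $T^{1/2}\le D\le T$. The set $\mathcal T_i$ is contained in $[1,T]$ and has $T^{9/10}$ elements.

Let $H=T^{1/10}$ and $1\le j\le H$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\,e(j\alpha t_1t_2)|^2\le T^{-9/10}\sum_{t=1}^{T}\bigl|\mathbb E\,e(j\alpha tt_2)\bigr|^2=T^{-9/10}\,\mathbb E\sum_{t=1}^Te\bigl(j\alpha t(t_2-t_2')\bigr),$$
where $t_2'$ is an independent copy of $t_2$. The last sum is geometric. Its absolute value is at most $\min(T,\langle n\alpha\rangle^{-1})$, where $n=j(t_2-t_2')$. We have $|n|\le HT$, and $n$ takes each value with probability at most $T^{-9/10}$. Hence (3) gives
$$|\mathbb E\,e(j\alpha t_1t_2)|^2=O\bigl(T^{-9/5}\cdot T^{3/5}\cdot T\log T\bigr)=O(T^{-1/5}\log T).$$

By (2), the probability that $\{t_1t_2\alpha\}$ lies in a given interval differs from the length of the interval by $O(T^{-1/10}\log^2T)$. Since $T\ge2^{y^2}$, this is at most $4^{-y}\le1/N_0$. Finally,
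$$\lfloor t_1t_2N_0\alpha\rfloor\bmod N_0=\lfloor N_0\{t_1t_2\alpha\}\rfloor,$$
so each residue class corresponds to an interval of length $1/N_0$. □

### 3.3 Solving LA

*Proof of Proposition 1.* The tables of primes are built by parallel trial division and prefix sums. The following computation is carried out for all $i\le y^3$ in parallel.

Draw $t_1,t_2$ from $\mathcal T_i$ and put $N=t_1t_2N_0$. Write $N\alpha=a+\theta^*$ with $a\in\mathbb Z$ and $0\le\theta^*<1$. Let $\theta$ be $\theta^*$ truncated to $W$ binary digits. Compute the residues of $a$ and run the descent on $(a,\theta)$.

We report failure if the descent fails for every $i$. If $\alpha$ is regular, then by Lemmas 2 and 3 this has probability at most $2\exp(-\sqrt y/3)\le y^{-2}$. The dependence between $a$ and $\theta$ does no harm, because a residue that is not bad succeeds for every $\theta$.

Otherwise take a successful run, with result $f,g,R$. We turn the basis $f,g$ of $\Lambda_R$ into a basis of $\Lambda_N$. Put
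$$n=N/R,\qquad\kappa_1=\kappa(f)/R,\qquad\kappa_2=\kappa(g)/R,\qquad\delta=\gcd(\kappa_1,n).$$
Since $\kappa_1/\delta$ is coprime to $n/\delta$, there is an integer $x$ with $0\le x<n/\delta$ and
$$x\,(\kappa_1/\delta)\equiv-\kappa_2\pmod{n/\delta}.$$
The number $n$ is a product of known, pairwise coprime prime powers, each at most $y^{80}$. We can therefore find $\delta$ and $x$ by exhaustive search for each prime power, followed by a product and a Chinese remaindering.

The vectors
$$z=(n/\delta)\,f,\qquad z'=xf+\delta g$$
lie in $\Lambda_N$. They generate a sublattice of index $n$ in $\Lambda_R$, so they form a basis of $\Lambda_N$.

The map $(q,h)\mapsto(aq-Nh,\ q)$ is an isomorphism from $\mathbb Z^2$ onto $\Lambda_N$. We output the preimages $(q,h)$ and $(q',h')$ of $z$ and $z'$. They form a basis of $\mathbb Z^2$. Since $\log N=O(y^3\nu)$, we have $|q|=|z_2|\le N2^W\le2^{y^4}$. Furthermore
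$$N(q\alpha-h)=z_1+\theta^*z_2=(n/\delta)\bigl(\lambda(f)+(\theta^*-\theta)f_2\bigr).$$
Lemma 1 now gives
$$|q\alpha-h|\le\frac{(y+1)^L+1}{R}\le y^{2L-kL}=2^{-G}.$$

The descent takes time $O(L)$. Everything else is a constant number of stages of long arithmetic on numbers of size $y^{O(1)}$. The total time is $O(\nu^3)$. □

## 4 Solving the Integer Program

### 4.1 Planar Lattices and the GCD

A large denominator in LA does no harm as long as the two basis vectors are nearly parallel.

**Proposition 2.** *Let $u,v\in\mathbb Q^d$ have size $O(s)$ and drop $\ell>1/2$. A planar reduction of $(u,v)$ can be computed with $O(s)$ processors in expected time*
$$O\Bigl(\ell\,\frac{\log\log s}{\log^2s}+\sqrt s\Bigr).$$

*Proof.* Clear denominators. Let $y=\Theta(s^\eta)$ be a power of two, where the constant $0<\eta\le1/10$ is so small that Proposition 1 needs at most $s$ processors and its output has size at most $s$.

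While the drop exceeds $2y^4$, we repeat the following iteration.

1. Subtract a multiple of $u$ from $v$ so that $v=\alpha^*u+v^*$ with $\alpha^*\in[0,1)$. Let $\alpha$ be $\alpha^*$ truncated to $2y^4$ binary digits.
2. Apply Proposition 1 to $\alpha$.
3. If it fails, run the ordinary Euclidean algorithm on $\alpha$. Let $h/q$ be the last convergent with $q<2^{y^2}$, and let $(q',h')$ be the preceding pair.
4. Replace $(u,v)$ by $(qv-hu,\ q'v-h'u)$.

Step 3 needs $O(y^2)$ divisions and takes time $O(y^2\nu^3)$. It always achieves $|q\alpha-h|\le2^{-y^2}\le2^{-G}$. If $\alpha$ is not regular, it even achieves $|q\alpha-h|\le2^{-y^3}$.

In all cases $|q|\le2^{y^4}$. Hence
$$\|qv-hu\|\le|q\alpha^*-h|\,\|u\|+|q|\,\|v^*\|\le\bigl(|q\alpha-h|+2\cdot2^{-y^4}\bigr)\|u\|.\tag{4}$$
Each iteration therefore lowers the drop by at least $G$, and there are at most $\ell/G+1$ iterations. The vector $u$ becomes shorter. After step 1 we have $\|v\|\le\|u\|+\Delta/\|u\|$ with $\|u\|\ge1$. Thus all numbers keep size $O(s)$. Apart from step 3, an iteration takes time $O(\log^3s)$.

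It remains to account for step 3. In an iteration with regular $\alpha$, its expected cost is $O(y^{-2}\cdot y^2\nu^3)=O(\log^3s)$. If it is executed for an $\alpha$ that is not regular, then by (4) the drop falls by at least $y^3$. This happens at most $\ell/y^3+1$ times, at a total cost of $O((\ell/y+y^2)\log^3s)$.

After the loop, $O(y^4)$ division steps complete the reduction. The expected time is
$$O\bigl((\ell/G+\ell/y+y^4)\log^3s\bigr).$$
This proves the claim, since $G=\Theta(\log^5s/\log\log s)$ and $y^4=O(s^{2/5})$. □

The unimodular transformation is recovered from the old and the new basis by a constant number of long operations.

**Theorem 1.** *Given positive integers $a,b$ of size at most $s$, a Las Vegas algorithm computes $\gcd(a,b)$ and integers $x_1,x_2$ with $ax_1+bx_2=\gcd(a,b)$ in expected time $O(s\log\log s/\log^2s)$ on a CRCW PRAM with $O(s)$ processors.*

*Proof.* Let $K=2^{s+1}$ and $g=\gcd(a,b)$. Apply Proposition 2 to the vectors $(Ka,0)$ and $(Kb,1)$. Their lattice consists of the vectors $(K(ax_1+bx_2),\,x_2)$ with $x_1,x_2\in\mathbb Z$. It contains $(0,a/g)$.

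Let $(u,v)$ be the resulting basis. Every nonzero lattice vector has length at least $\min(\|u\|,\|v^*\|)\ge\|u\|/\sqrt2$. Hence $\|u\|\le\sqrt2\,a<K$, and the first coordinate of $u$ is zero. The first coordinate of $v$ must then be $\pm Kg$. Up to a common sign, the coefficients of $v$ are the required $x_1,x_2$. □

### 4.2 Lattices of Fixed Dimension

**Lemma 4.** *A basis of $\mathbb Q^d$ of size $O(s)$ can be transformed into a reduced basis of the same lattice by $O(\log s)$ planar reductions and $O(\log s)$ long operations, all on numbers of size $O(s)$. The drops of the pairs given to the planar reductions sum to $O(s)$.*

*Proof.* Clear denominators. Let $b_1^*,\dots,b_d^*$ be the Gram–Schmidt vectors and put $x_i=\log\|b_i^*\|$. As in [19], we keep all Gram–Schmidt coefficients at most $1/2$ in absolute value, and we use the potential
$$\Phi=\sum_{i=1}^{d-1}(x_1+\dots+x_i).$$
It is nonnegative because the lattice is integral. Initially it is $O(s)$.

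Choose an index $i$ that maximizes $\ell=x_i-x_{i+1}$. If $\ell\le1$, we stop. In that case $\|b_j\|\le2^{j-1}\|b_j^*\|$ for all $j$, so the basis is reduced.

Otherwise we project $b_i,b_{i+1}$ onto the orthogonal complement of $b_1,\dots,b_{i-1}$. The projected pair has drop $\ell$. We compute a planar reduction of it and apply the same transformation to $b_i,b_{i+1}$. This preserves $x_i+x_{i+1}$. It lowers $x_i$, and with it $\Phi$, by at least $(\ell-1/2)/2\ge\ell/4$. Therefore the drops sum to $O(s)$.

The new value of $x_i$ is at least the old value of $x_{i+1}$, because no nonzero vector of the projected lattice is shorter than $b_{i+1}^*$. Hence $\max_jx_j$ does not grow, and all numbers keep size $O(s)$.

To count the steps, let $\Phi_0$ be the least potential of any basis of the lattice. A sublattice of rank $n$ has a basis in echelon form with respect to $b_1,\dots,b_d$. The logarithm of its determinant is therefore at least $x_{j_1}+\dots+x_{j_n}$ for some indices $j_1<\dots<j_n$. Since $j_t\ge t$, we have $x_{j_t}\ge x_t-d\ell$. It follows that $\Phi-\Phi_0\le d^3\ell$.

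Each step thus multiplies $\Phi-\Phi_0$ by at most $1-1/(4d^3)$. A step is possible only if $\Phi-\Phi_0\ge1/4$. So there are $O(\log s)$ steps. □

Adding up the bounds of Proposition 2 gives the next result.

**Theorem 2.** *For fixed $d$, given a basis of $\mathbb Q^d$ of size $O(s)$, a Las Vegas algorithm computes a reduced basis of the same lattice in expected time $O(s\log\log s/\log^2s)$ on a CRCW PRAM with $O(s)$ processors.* □

### 4.3 From Lattices to Integer Programs

The sequential algorithms of [9, 10] search for the position of the objective hyperplane at which the truncated polytope becomes flat. In parallel we can examine all scales at once.

**Proposition 3.** *IP can be solved by $O(1)$ successive stages, each consisting of $(m+s)^{O(1)}$ independent basis reductions of dimension at most $d$ and size $O(s)$. The remaining work is deterministic and takes time $O(\log^3s)$ with $(m+s)^{O(1)}$ processors.*

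*Proof.* A feasible program has a solution of size $O(s)$, and a finite optimum is attained by a solution of size $O(s)$ [22, Sect. 17.1]. A feasible program is unbounded exactly when $Ax\le0,\ c^{\mathrm T}x\ge1$ has an integer solution, which is a second feasibility problem. So we may add a box of size $O(s)$ and assume that the feasible region is bounded.

We use induction on $d$. For $d=0$ we only have to check the constraints. For $d\ge1$ we may assume $c\ne0$, since otherwise any objective will do.

*Reduction to simplices.* Add $1/2$ to every right-hand side. The resulting polytope $P$ has the same integer points, and it is full-dimensional if it has any. Compute its vertices by trying all $d$-tuples of constraints. The full-dimensional simplices spanned by these vertices lie in $P$ and cover its integer points.

Cut each of these simplices by the level hyperplanes of $c$ through its vertices. Cover each full-dimensional piece by the full-dimensional simplices spanned by its own vertices. We obtain $m^{O(1)}$ simplices of size $O(s)$, and on the vertices of each of them the objective takes exactly two values. We treat all of them in parallel.

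*One simplex.* Let $\Sigma$ be such a simplex, with vertices $v_0,\dots,v_d$, where $v_0$ has the larger objective value. Let $J\neq\emptyset$ be the set of indices of the vertices with the smaller value. Let $M$ be the matrix with columns $v_j-v_0$, and put $\xi=M^{-1}(x-v_0)$. Then $\Sigma$ is given by $\xi\ge0$ and $\sum_j\xi_j\le1$. Maximizing the objective means minimizing $\sum_{j\in J}\xi_j$.

For an integer $t\ge0$, let $\Sigma_t$ be the part of $\Sigma$ where $\sum_{j\in J}\xi_j\le2^{-t}$. Let $\Gamma$ be the diagonal matrix that doubles the coordinates in $J$, and put $\varphi_t(x)=\Gamma^tM^{-1}(x-v_0)$. Then
$$[0,1/d]^d\subseteq\varphi_t(\Sigma_t)\subseteq[0,1]^d.\tag{5}$$

Choose $t_{\max}=O(s)$ so that $|\det(\Gamma^{t_{\max}}M^{-1})|>1$. For all $t\le t_{\max}$ in parallel, compute a reduced basis $B_t=\Gamma^tM^{-1}U_t$, with $U_t$ unimodular.

Call $t$ *fine* if all columns of $B_t$ have length at most $1/d^2$. In that case, rounding coordinates with respect to $B_t$ gives a point of $\varphi_t(\mathbb Z^d)$ within distance $1/(2d)$ of the center of $[0,1/d]^d$. By (5), $\Sigma_t$ then contains an integer point.

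The value $t_{\max}$ is not fine. Let $\tau$ be the least value that is not fine. If $\tau>0$, then $\Sigma_{\tau-1}$ contains an integer point, and hence it contains every optimal integer point of $\Sigma$. Whether or not $\tau>0$, it follows from (5) that every optimal integer point $x$ of $\Sigma$ satisfies $\varphi_\tau(x)\in[0,2]^d$.

Some column of $B_\tau$, say the $i$-th, is longer than $1/d^2$. Since $B_\tau$ is reduced, Cramer's rule and Hadamard's inequality show that the $i$-th row of $B_\tau^{-1}$ has length at most $\gamma d^2$. As $U_\tau^{-1}(x-v_0)=B_\tau^{-1}\varphi_\tau(x)$, we obtain
$$\bigl|(U_\tau^{-1}x)_i-(U_\tau^{-1}v_0)_i\bigr|\le2\gamma d^{5/2}.$$
Only $O(1)$ values remain for the integer $(U_\tau^{-1}x)_i$. We substitute $x=U_\tau x'$ and fix $x'_i$ to each of these values. This gives $O(1)$ bounded integer programs with $d-1$ variables and size $O(s)$, which we solve recursively and in parallel.

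Finally, we select the best of all solutions found by comparing all pairs. The recursion has depth $d$. Apart from the basis reductions, each level needs only a constant number of stages of long arithmetic and concurrent writes. □

**Theorem 3.** *For every fixed $d\ge2$, the problems IP and EUCLID are equivalent under deterministic NC Turing reductions. The reduction from IP uses $O(\log s)$ successive rounds of calls to EUCLID.*

*Proof.* EUCLID reduces to IP with two variables [5, 23]. For the converse, by Proposition 3 and Lemma 4 it suffices to perform a planar reduction with one call to EUCLID and $O(1)$ long operations.

Let $v=\alpha u+v^*$ and $\rho=\|v^*\|/\|u\|<1$. Choose an integer $Q$ within a factor of two of $\rho^{-1/2}$. Let $h/q$ be the last convergent of $\alpha$ with $q\le Q$. Then
$$\|qv-hu\|\le(1/Q+Q\rho)\,\|u\|\le4\sqrt\rho\,\|u\|=4\sqrt\Delta .$$
The preceding pair completes $qv-hu$ to a basis. This basis has drop at most $4$, so $O(1)$ division steps finish the reduction. □

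Combining Proposition 3 with Theorem 2 yields the main result.

**Theorem 4.** *For fixed $d$, a Las Vegas algorithm solves an integer program with $d$ variables and $m$ constraints, whose coefficients and objective have size at most $s$, in expected time*
$$O\Bigl(\frac{s\log\log s}{\log^2s}\Bigr)$$
*on a CRCW PRAM with $(m+s)^{O(1)}$ processors.*

*Proof.* Consider a stage of Proposition 3 with $n=(m+s)^{O(1)}$ basis reductions. Run $n+1$ independent copies of each reduction for twice the time bound of Theorem 2. By Markov's inequality, each copy finishes with probability at least $1/2$. The probability that some reduction has no finished copy is thus at most $n2^{-n-1}\le1/2$. In that event we repeat the stage. The expected number of attempts per stage is at most two, and there are $O(1)$ stages. □
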